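\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newcommand{\Hc}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The forward-backward-forward penalty scheme with extrapolation from the past
for arbitrary monotone penalty operators, and its sharp parameter range}
\author{Claude}
\date{Autonomous unpublished manuscript}

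\begin{document}
\maketitle

\textbf{Abstract:} Tongnoi proved weak ergodic convergence of a
forward-backward-forward penalty scheme for $0\in Ax+Dx+N_C(x)$, $C=\zer B$, under
a summability condition on the Fitzpatrick function of $B$. When $B$ is skew and
nonzero, no parameters satisfy that condition. We prove a convergence theorem
that contains Tongnoi's, and use it to remove this restriction on $B$. If
$0\in\inte(\dom A-C)$, every solvable problem in a separable Hilbert space admits
parameters for which the averages converge weakly. Under a local error bound
$d_C(x)\le c\|Bx\|^\theta$, step sizes of order $n^{-a}$ and penalties of order
$n^b$ work for all problems if and only if $a+\theta b>1$. For strongly monotone
$A$, no summability condition on the penalties is needed. A vanishing Tikhonov
term gives norm convergence of the last iterate without strong monotonicity, both
under Tongnoi's hypotheses and under an error bound of unknown order. The penalty
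operator may also have a set-valued part, which covers the selection of
equilibria in matrix games.

\textbf{Keywords:} Tseng's algorithm, penalty scheme, monotone inclusion, error
bound, ergodic convergence, minimax problem.

MSC(2010): 47H05, 47J25, 65K15

\section{Introduction}

Penalty schemes solve the monotone inclusion
\begin{equation}\label{P}
0\in Ax+Dx+N_C(x)
\end{equation}
in a real Hilbert space $\Hc$ without projecting onto $C=\zer B$. Here $A$ is
maximally monotone, and $D$ and $B$ are monotone with Lipschitz constants
$\eta^{-1}$ and $\mu^{-1}$. At iteration $n$ the normal cone is replaced by
$\beta_nB$, and one splitting step of length $\lambda_n$ is taken. These methods
descend from the dynamics of Attouch and Czarnecki \cite{AC}. The usual
conclusion is weak convergence of the $\lambda_n$-weighted averages of the
iterates, under hypotheses of the following kinds.

\begin{itemize}
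\item For $B=\nabla\Psi$ with $\min\Psi=0$, Attouch, Czarnecki and Peypouquet
\cite{ACP} require summability of
$\lambda_n\beta_n[\Psi^*(p/\beta_n)-\sigma_C(p/\beta_n)]$ for all $p\in\ran N_C$.

\item For general $B$, Bo\c{t} and Csetnek \cite{BC14} use the Fitzpatrick
function $\varphi_B$:
\[
(H_{fitz})\begin{cases}
(i)& A+N_C\text{ is maximally monotone and }\zer(A+D+N_C)\ne\emptyset;\\
(ii)& \sum_n\lambda_n\beta_n\big[\sup_{u\in C}\varphi_B(u,\tfrac p{\beta_n})
      -\sigma_C(\tfrac p{\beta_n})\big]<\infty\quad\forall p\in\ran N_C;\\
(iii)& (\lambda_n)\in\ell^2\setminus\ell^1.
\end{cases}
\]
Tongnoi \cite{T} combined their Tseng-type scheme with extrapolation from the past
\cite{Popov,MT}, so that $B$ and $D$ are evaluated once per iteration. The main
result, \cite[Theorem 5]{T}, gives weak ergodic convergence under $(H_{fitz})$ and
$\limsup(\lambda_n\beta_n/\mu+\lambda_n/\eta)<1/2$. If $A$ is also strongly
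monotone, the iterates converge in norm \cite[Theorem 6]{T}.

\item For hierarchical variational inequalities, gap estimates are known without
such a condition \cite{SY}, but they do not give convergence to a point. The
convergence theorems in \cite{DMSS,BCH,BCCH} again use conditions of type $(ii)$.
The most recent one, due to Bo\c{t}, Chenchene, Csetnek and Hulett \cite{BCCH},
allows set-valued terms at both levels and imposes the Fitzpatrick condition only
at solutions.
\end{itemize}

The purpose of a Tseng-type step is to handle operators that are not cocoercive.
Yet for the basic example, a skew linear $B$, the Fitzpatrick condition fails for
all parameters and every nonzero normal vector (Remark \ref{r:fitz}). Thus $(ii)$
restricts the operator $B$, and not only the parameters.

We remove this restriction. Section \ref{s:alg} proves convergence under a
hypothesis $(H_{path})$, in which the fixed test point behind $(ii)$ may move
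along a path of finite length. Both theorems of \cite{T} quoted above are special
cases. The main work is in Section \ref{s:main}, which constructs such paths for
\emph{every} monotone penalty operator when $0\in\inte(\dom A-C)$ and $\beta_n$
increases to infinity. Under these two assumptions, for a solvable problem, we
obtain the following.
\begin{enumerate}
\item In a separable space there are always parameters for which the averages
converge weakly to a solution. Under a local error bound of order $\theta$, it
suffices that $\sum_n\lambda_n\beta_n^{-\theta}(\log\beta_n)^2<\infty$
(Theorem \ref{t:main}).
\item If $\sum_n\lambda_n\beta_n^{-\theta}=\infty$, convergence fails for some
such problem in $\R^2$ (Theorem \ref{t:sharp}). This determines the exact range
of power-law parameters. For other parameters a logarithmic gap remains.
\item If $A$ is strongly monotone, the iterates converge in norm with no
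substitute for $(ii)$. If it is not, a vanishing Tikhonov term restores norm
convergence, with parameters that do not depend on $\theta$
(Theorem \ref{t:mainstrong}).
\end{enumerate}
Section \ref{s:sharp} also shows that no method depending continuously on $B$
converges on all problems. Section \ref{s:minimax} treats minimax problems.

Several ingredients come from earlier work. Comparison with a path of finite
length goes back to Attouch and Cominetti \cite{ACo}; see also \cite{ACC}. There
finite length is an assumption on exact minimizers, whereas we construct a path
of approximate solutions. The construction uses the transportation formula of
\cite{BSS} and a Baire argument in the style of \cite{BF}. Residual error bounds
were used for nonexpansive mappings in \cite{MM}. For a strongly monotone
Lipschitz operator over a fixed point set, convergence without a growth condition
is classical \cite{Y}. Tikhonov parameters of bounded variation were treated in
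\cite{CPS}. Tikhonov terms were added to penalty methods in \cite{QSP1,QSP2}. The
discrete strong convergence result of \cite{QSP2} assumes a cocoercive forward
penalty and a least-norm solution in $\inte\dom A$; we assume neither.

\section{Preliminaries}

We write $\Gr$, $\dom$, $\ran$ and $\zer$ for the graph, domain, range and zero
set of an operator $Q$, and $J_Q=(\Id+Q)^{-1}$ for its resolvent. We put
$|Qx|=\inf\{\|q\|:q\in Qx\}$, with $\inf\emptyset=+\infty$. The Fitzpatrick
function of $Q$ is
\[
\varphi_Q(u,p)=\sup_{(y,q)\in\Gr Q}\{\ip uq+\ip yp-\ip yq\}.
\]
For a nonempty closed convex set $C$, the symbols $N_C$, $\sigma_C$, $P_C$ and
$d_C$ denote its normal cone, support function, projection and distance function.
A sequence $(u_n)$ has \emph{finite length} if $\sum_n\|u_{n+1}-u_n\|<\infty$.
The letter $c$ denotes positive constants that may change from line to line.

We use the following facts from \cite[Chapters 20--24]{BaC}. A continuous
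monotone operator defined on all of $\Hc$ is maximally monotone. If $Q_1,Q_2$ are
maximally monotone and $0\in\inte(\dom Q_1-\dom Q_2)$, then $Q_1+Q_2$ is
maximally monotone. For maximally monotone $Q$:
\begin{itemize}
\item $\zer Q$ is closed and convex, and $z\in\zer Q$ if and only if
$\ip w{z-u}\le0$ for all $(u,w)\in\Gr Q$;
\item if $x_n\rightharpoonup x$ and $|Qx_n|\to0$, then $x\in\zer Q$;
\item if $\dom Q$ is bounded, then $Q$ is surjective.
\end{itemize}

Given $(x_n)$ and positive $(\lambda_n)$ with $\sum_n\lambda_n=\infty$, set
\begin{equation}\label{avg}
z_n=\frac1{\tau_n}\sum_{k=0}^n\lambda_kx_k,\qquad \tau_n=\sum_{k=0}^n\lambda_k .
\end{equation}
The next two lemmas are standard; see \cite{Passty} and \cite[Chapter 5]{BaC}.

\begin{lemma}[Opial--Passty]\label{l:OP}
Let $S\subset\Hc$ be nonempty. If $\|x_n-u\|$ converges for each $u\in S$ and $S$
contains all weak cluster points of $(z_n)$, then $(z_n)$ converges weakly to a
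point of $S$.
\end{lemma}

\begin{lemma}\label{l:seq}
Let $a_n,b_n,\rho_n\ge0$ with $\sum_n\rho_n<\infty$, and suppose that
$a_{n+1}+b_n\le(1+\rho_n)a_n$ for large $n$. Then $(a_n)$ converges and
$\sum_nb_n<\infty$.
\end{lemma}

\section{The penalty scheme with moving test points}\label{s:alg}

We allow a set-valued part $\widehat B$ in the penalty operator, as in
\cite{BCCH}. The problem and the algorithm of \cite{T} are the case
$\widehat B=0$.

\medskip\noindent\textbf{Problem 1:} Let $A,\widehat B:\Hc\rightrightarrows\Hc$
be maximally monotone, with $A+\beta\widehat B$ maximally monotone for all
$\beta>0$. Let $D,B:\Hc\to\Hc$ be monotone with Lipschitz constants
$\eta^{-1},\mu^{-1}$. Put $T=B+\widehat B$ and suppose $C=\zer T\neq\emptyset$.
Solve \eqref{P}.

\medskip
Throughout, we write
\[
F=A+D,\qquad M=F+N_C,\qquad M_\beta=F+\beta T,\qquad S=\zer M .
\]
The operators $T$ and $M_\beta$ are maximally monotone, and so is $M$ whenever
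$A+N_C$ is.

\begin{tcolorbox}[colback=white]
\textbf{Algorithm 1}: Choose $x_0,y_{-1}\in\Hc$. For $n\ge0$ set
\begin{align*}
y_n&=J_{\lambda_n(A+\beta_n\widehat B)}
      \big[x_n-\lambda_nDy_{n-1}-\lambda_n\beta_nBy_{n-1}\big],\\
x_{n+1}&=y_n+\lambda_n(Dy_{n-1}-Dy_n)+\lambda_n\beta_n(By_{n-1}-By_n).
\end{align*}
\end{tcolorbox}

The parameters are always assumed to be \emph{admissible}, meaning that they are
positive and
\[
\sum_n\lambda_n=\infty,\qquad \limsup_{n\to\infty}L_n<\frac12,
\quad\text{where } L_n=\frac{\lambda_n\beta_n}\mu+\frac{\lambda_n}\eta .
\]

\begin{definition}
Let $g_n\ge0$. A pair $(u,w)$ is \emph{tracked with errors} $(g_n)$ if there is a
sequence $u_n\to u$ of finite length such that, for all large $n$,
\begin{equation}\label{track}
\ip{w-m}{y-u_n}\le g_n(1+\|y\|)\qquad\forall (y,m)\in\Gr M_{\beta_n}.
\end{equation}
The errors are \emph{negligible} if $g_n=g_n'+g_n''$ with $g_n',g_n''\ge0$,
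$g_n'\to0$ and $\sum_n\lambda_ng_n''<\infty$.
\end{definition}

Our hypotheses are
\[
(H_{path})\begin{cases}
(i)& A+N_C\text{ is maximally monotone and }S\ne\emptyset;\\
(ii)& \text{every }(u,w)\in\Gr M\text{ is tracked with negligible errors};\\
(iii)& \text{for each $u$ in a dense subset of $S$, $(u,0)$ is tracked with }
       \sum_n\lambda_ng_n<\infty .
\end{cases}
\]

\begin{remark}\label{r:fitz}\
\begin{enumerate}
\item $(H_{fitz})$ implies $(H_{path})$. Indeed, let $w\in Fu+p$ with
$p\in N_C(u)$, and let $m\in Fy+\beta_nq$ with $q\in Ty$. By monotonicity of $F$,
\[
\ip{w-m}{y-u}\le\ip{p-\beta_nq}{y-u}
\le\beta_n\big[\varphi_T(u,p/\beta_n)-\sigma_C(p/\beta_n)\big].
\]
The right-hand side is nonnegative and serves as $g_n$ for the constant path
$u_n=u$. Hence every point of $\Gr M$ is tracked with $\sum_n\lambda_ng_n<\infty$.

\item Let $T=B\neq0$ be linear and skew, $u\in C$ and $0\ne p\in N_C(u)$. Then
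$\ip{By}{y-u}=0$ for all $y$, so $\varphi_B(u,p/\beta_n)=+\infty$. Restricting
the supremum to $\|y-u\|\le r$ does not help: the $n$th term of the series
becomes $r\|p\|\lambda_n$, which is not summable.
\end{enumerate}
\end{remark}

We start with a version of the estimate in \cite[Lemma 4]{T} that holds at every
test point. Put
\begin{gather*}
m_n=\frac{x_n-x_{n+1}}{\lambda_n},\qquad
\Delta_n=\|x_n-y_n\|^2+\|x_n-y_{n-1}\|^2,\\
E_n(u)=\|x_n-u\|^2+\|x_n-y_{n-1}\|^2 .
\end{gather*}
Since $\sqrt{E_n}$ is $1$-Lipschitz, we have
\begin{equation}\label{move}
1+E_n(u')\le(1+\|u'-u\|)^2\,(1+E_n(u))\qquad\forall u,u'\in\Hc .
\end{equation}

\begin{lemma}\label{l:desc}
We have $m_n\in M_{\beta_n}y_n$. There is $\alpha\in(0,1)$ such that, for all
large $n$ and all $u\in\Hc$,
\begin{equation}\label{desc}
E_{n+1}(u)+\alpha\Delta_n+2\lambda_n\ip{m_n}{y_n-u}\le E_n(u).
\end{equation}
\end{lemma}

\begin{proof}
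The first line of the algorithm says that
$x_n-y_n-\lambda_n(D+\beta_nB)y_{n-1}\in\lambda_n(A+\beta_n\widehat B)y_n$.
Adding $\lambda_n(D+\beta_nB)y_n$ gives the inclusion. Expanding the squares
around $y_n$ gives
\[
E_{n+1}(u)-E_n(u)+2\lambda_n\ip{m_n}{y_n-u}=2\|x_{n+1}-y_n\|^2-\Delta_n .
\]
Moreover $2\|x_{n+1}-y_n\|^2\le2L_n^2\|y_n-y_{n-1}\|^2\le4L_n^2\Delta_n$. Choose
$\alpha$ so that $4L_n^2\le1-\alpha$ for large $n$.
\end{proof}

\begin{lemma}\label{l:fejer}
Suppose that $(u,0)$ is tracked with $\sum_n\lambda_ng_n<\infty$. Then
$\sum_n\Delta_n<\infty$ and $\|x_n-u\|$ converges. Furthermore, for every
sequence $(v_n)$ of finite length,
\begin{equation}\label{sums}
\sup_n\sum_{k=0}^n\lambda_k\ip{m_k}{y_k-v_k}<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $(u_n)$ be the path, $\ell_n=\|u_{n+1}-u_n\|$ and $V_n=E_n(u_n)$. As $(u_n)$
is bounded,
\begin{equation}\label{ybound}
1+\|y_n\|\le c\,(1+V_n+\Delta_n).
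\end{equation}
By \eqref{track}, there is a summable sequence $(\rho_n)$ with
$-2\lambda_n\ip{m_n}{y_n-u_n}\le\rho_n(1+V_n+\Delta_n)$ for large $n$. Once
$\rho_n\le\alpha/2$, inequalities \eqref{desc} and \eqref{move} give
\[
1+V_{n+1}+\tfrac\alpha2\Delta_n\le(1+\ell_n)^2(1+\rho_n)(1+V_n).
\]
By Lemma \ref{l:seq}, $(V_n)$ converges and $\sum_n\Delta_n<\infty$. Since
$u_n\to u$, the sequence $\|x_n-u\|$ converges. In particular $(x_n)$ is bounded,
so $E_{k+1}(v_{k+1})\le E_{k+1}(v_k)+c\|v_{k+1}-v_k\|$. Summing \eqref{desc} at
the points $v_k$ proves \eqref{sums}.
\end{proof}

\begin{theorem}\label{t:weak}
Let $(x_n)$ be generated by Algorithm 1 and $(z_n)$ by \eqref{avg}. Under
$(H_{path})$, the sequence $(z_n)$ converges weakly to a point of $S$.
\end{theorem}

\begin{proof}
We check the two assumptions of Lemma \ref{l:OP}.

(a) The set of points $u$ for which $\|x_n-u\|$ converges is closed. By $(iii)$
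and Lemma \ref{l:fejer}, it contains $S$. The same lemma shows that $(y_n)$ is
bounded and $x_n-y_n\to0$.

(b) Let $(u,w)\in\Gr M$ be tracked along $(u_n)$ with negligible errors. By
\eqref{track} and \eqref{sums},
\[
\sum_{k=0}^n\lambda_k\ip w{y_k-u_k}\le c+c\sum_{k=0}^n\lambda_kg_k=o(\tau_n).
\]
Since $(y_k-u_k)-(x_k-u)\to0$, we get $\limsup\ip w{z_n-u}\le0$. As $M$ is
maximally monotone, all weak cluster points of $(z_n)$ lie in $S$.
\end{proof}

For norm convergence we consider the following variant.

\begin{tcolorbox}[colback=white]
\textbf{Algorithm 2}: Let $(\eps_n)$ be positive and nonincreasing, with
$\sum_n\lambda_n\eps_n=\infty$. Run Algorithm 1 with $A+\eps_n\Id$ in place of
$A$ at iteration $n$.
\end{tcolorbox}

It needs no additional operator evaluation, because
$J_{\lambda(Q+\eps\Id)}(x)=J_{\lambda Q/(1+\lambda\eps)}(x/(1+\lambda\eps))$.
The proof of Lemma \ref{l:desc} shows that \eqref{desc} still holds, now with
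$m_n-\eps_ny_n\in M_{\beta_n}y_n$.

\begin{theorem}\label{t:strong}
Let $(x_n)$ be generated by Algorithm 2. Suppose that $A+N_C$ is maximally
monotone and that $(H_{path})(ii)$ holds.
\begin{enumerate}
\item[(A)] If $\eps_n=\kappa>0$ for all $n$, then $(x_n)$ converges in norm to
the unique zero $\bar z$ of $M+\kappa\Id$.
\item[(B)] Let $\eps_n\to0$, $S\ne\emptyset$ and $\bar z=P_S0$. If $(\bar z,0)$
is tracked with negligible errors $g_n'+g_n''$ such that $g_n'=o(\eps_n)$, then
$x_n\to\bar z$ in norm.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bar w=-\kappa\bar z$ in case (A) and $\bar w=0$ in case (B). In both cases
$(\bar z,\bar w)$ is tracked along some $(u_n)$, with $g_n'=o(\eps_n)$. The
vectors $h_n=u_n+\bar w/\eps_n$ converge to $h=0$ in case (A) and to $h=\bar z$
in case (B). Let $V_n=E_n(u_n)$, $\ell_n=\|u_{n+1}-u_n\|$, $d_n=\|y_n-u_n\|$ and
$t_n=\lambda_n\eps_n$. For large $n$, \eqref{track} and \eqref{desc} give
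\begin{equation}\label{st1}
E_{n+1}(u_n)+\alpha\Delta_n+2t_nd_n^2
\le V_n-2t_n\ip{h_n}{y_n-u_n}+2\lambda_ng_n(1+\|y_n\|).
\end{equation}
Since $(t_n)$ is bounded, we can fix $c_1\in(0,\frac12]$ such that
$\pi_n:=c_1t_n\le\alpha/4$ for all $n$. From $V_n\le2d_n^2+2\Delta_n$ we get
\begin{equation}\label{st2}
\pi_nV_n\le t_nd_n^2+\tfrac\alpha2\Delta_n .
\end{equation}

(a) \emph{Boundedness.} By \eqref{ybound}, the last two terms of \eqref{st1} add
up to at most $ct_n(1+d_n)+\rho_n(1+V_n+\Delta_n)$, with $(\rho_n)$ summable.
Also $ct_n(1+d_n)\le t_nd_n^2+c_2\pi_n$ for some constant $c_2$. Hence, for large
$n$,
\[
E_{n+1}(u_n)+\tfrac\alpha2\Delta_n+t_nd_n^2\le V_n+c_2\pi_n+\rho_n(1+V_n).
\]
By \eqref{st2} and \eqref{move}, the numbers $W_n=1+\max\{V_n,c_2\}$ satisfy
$W_{n+1}\le(1+\ell_n)^2(1+\rho_n)W_n$. Thus $(V_n)$ is bounded, and so are
$(x_n)$ and $(y_n)$.

(b) \emph{Reduction to an average.} Now \eqref{st1} and \eqref{st2} give
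\[
V_{n+1}\le(1-\pi_n)V_n+\tfrac2{c_1}\pi_n\ip h{\bar z-y_n}+o(\pi_n)+\rho_n',
\]
with $(\rho_n')$ summable. Enlarging finitely many $\rho'_n$ makes this valid for
all $n$. Put
\[
P_{k,n}=\prod_{j=k+1}^n(1-\pi_j),\qquad \hat y_n=\sum_{k=0}^n\pi_kP_{k,n}y_k .
\]
As $\sum_n\pi_n=\infty$, we have $P_{k,n}\to0$ for each $k$, and
$\sum_{k\le n}\pi_kP_{k,n}\to1$. Iterating the recursion yields
\begin{equation}\label{st3}
V_{n+1}\le\tfrac2{c_1}\ip h{\bar z-\hat y_n}+o(1).
\end{equation}
This proves (A).

(c) \emph{Cluster points in case (B).} Let $(u,w)\in\Gr M$ be tracked along
$(v_k)$ with negligible errors. The numbers $U_k=E_k(v_k)$ are bounded. Since
$\eps_k\to0$, inequalities \eqref{track} and \eqref{desc} give
\[
2\lambda_k\ip w{y_k-u}\le U_k-U_{k+1}+o(\lambda_k)+\rho_k'',
\]
with $(\rho_k'')$ summable. Multiply by $c_1\eps_kP_{k,n}$ and sum over $k\le n$.
The last two terms contribute $o(1)$.

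To treat $U_k-U_{k+1}$, fix $K$. The terms with $k<K$ tend to zero. For
$K\le k\le n$, the weights $\eps_kP_{k,n}$ are products of two monotone
sequences. They are bounded by $\eps_K$ and have total variation at most
$2\eps_K$. Summation by parts bounds their contribution by $4\eps_K\sup_kU_k$.
Letting $K\to\infty$, we obtain $\limsup\ip w{\hat y_n-u}\le0$.

Therefore all weak cluster points of the bounded sequence $(\hat y_n)$ lie in
$S$. Since $\ip{\bar z}{\bar z-z}\le0$ for $z\in S$, \eqref{st3} gives $V_n\to0$.
\end{proof}

\begin{remark}\label{r:shift}
By Remark \ref{r:fitz}, Theorem \ref{t:weak} contains \cite[Theorem 5]{T}. If $A$
is $\kappa$-strongly monotone, Algorithm 1 is Algorithm 2 for $A-\kappa\Id$ with
$\eps_n=\kappa$. Subtracting $\kappa\Id$ from a $\kappa$-strongly monotone
operator preserves maximal monotonicity, so part (A) contains
\cite[Theorem 6]{T}. By part (B), $(H_{fitz})$ alone makes Algorithm 2 converge
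in norm to $P_S0$ whenever $\eps_n\to0$, for example with $\eps_n=1/\tau_n$.
\end{remark}

\section{Arbitrary monotone penalty operators}\label{s:main}

In this section we assume
\[
(H_{0})\begin{cases}
(i)& 0\in\inte(\dom A-C);\\
(ii)& (\beta_n)\text{ is nondecreasing and }\beta_n\to\infty .
\end{cases}
\]
Condition $(i)$ holds, for example, if $C$ meets $\inte\dom A$, and in particular
if $\dom A=\Hc$. It implies that $A+N_C$ and $A+\beta\widehat B$ are maximally
monotone. We first make it uniform.

\begin{lemma}\label{l:cq}
There are $\varrho,R>0$ such that every vector of norm at most $\varrho$ can be
written as $\xi-\xi'$, where $\|\xi\|,\|\xi'\|\le R$, $\xi'\in C$ and
\begin{equation}\label{xi}
\ip f{\xi-y}\le R(1+\|y\|)\qquad\forall(y,f)\in\Gr F .
\end{equation}
\end{lemma}

\begin{proof}
For a positive integer $R$, let $Z_R$ be the set of all such differences. It is
the difference of two bounded closed convex sets, so it is convex and weakly
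compact. The sets $Z_R$ increase with $R$. If $f_0\in F\xi$, then
$\ip f{\xi-y}\le\ip{f_0}{\xi-y}$, so each $\xi\in\dom A$ satisfies \eqref{xi} for
large $R$. Hence $\bigcup_RZ_R$ is a neighbourhood of $0$.

By Baire's theorem, some $Z_R$ has an interior point $e$. After increasing $R$,
we also have $-te\in Z_R$ for some $t>0$. Convexity gives $0\in\inte Z_R$.
\end{proof}

The next lemma constructs the paths. An approximate solution for one penalty
value $\bar\beta$ yields approximate solutions for all larger values, and these
lie on a single short segment.

\begin{lemma}\label{l:path}
Let $w=f_0+p$ with $f_0\in Fu$ and $p\in N_C(u)$. There are constants $c_0,c>0$,
depending only on the problem and on $u,w,p$, with the following property. Put
\[
\delta(r,\bar\beta)=\sup\Big\{d_C(x)+\frac{\ip p{x-u}}r:\
\|x-u\|\le r,\ |Tx|\le\frac{c_0}{\bar\beta}\Big\}\ge0 .
\]
Let $(r_k)_{k\ge1}\subset(0,1]$ be summable, and let
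$0<\bar\beta_1<\bar\beta_2<\cdots$ tend to infinity. Then $(u,w)$ is tracked with
errors
\[
g_n=c\,\delta(r_k,\bar\beta_k)\qquad\text{for }\bar\beta_k\le\beta_n<\bar\beta_{k+1}.
\]
\end{lemma}

\begin{proof}
Fix $r\in(0,1]$ and $\bar\beta>0$. No constant below depends on them.

(a) \emph{An approximate solution for $\bar\beta$.} Let $U$ be the closed ball of
radius $r$ about $u$. Since $u\in\dom M_{\bar\beta}\cap\inte U$, the operator
$M_{\bar\beta}+N_U$ is maximally monotone. Its domain is bounded, so there is
$\bar u\in U$ with
\[
w=\bar f+\bar p+\nu,\qquad \bar f\in F\bar u,\quad
\bar p=\bar\beta\bar q,\quad \bar q\in T\bar u,\quad \nu\in N_U(\bar u).
\]
Let $d=d_C(\bar u)\le r$. We have $\nu=p-(\bar f-f_0)-\bar p$, the operators $F$
and $T$ are monotone, and $0\in Tu$. Therefore
\begin{equation}\label{nu}
r\|\nu\|=\ip\nu{\bar u-u}\le\ip p{\bar u-u}\le r\|p\| .
\end{equation}
If $\bar p\ne0$, write $-\varrho\bar p/\|\bar p\|=\xi-\xi'$ as in
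Lemma \ref{l:cq}. Since $0\in T\xi'$, we have $\ip{\bar p}{\xi'-\bar u}\le0$. By
\eqref{xi} and \eqref{nu},
\[
\varrho\|\bar p\|=\ip{\bar p}{\xi'-\xi}\le\ip{\bar p}{\bar u-\xi}
=\ip{w-\nu}{\bar u-\xi}+\ip{\bar f}{\xi-\bar u}\le c .
\]
Thus $\|\bar p\|\le c_0$ for a constant $c_0$, and $\|\bar f\|\le c$. In
particular $|T\bar u|\le c_0/\bar\beta$, and \eqref{nu} gives
\begin{equation}\label{dnu}
d+\|\nu\|\le\delta(r,\bar\beta).
\end{equation}

(b) \emph{The segment.} Write $P_C\bar u-\bar u=de$ with $\|e\|\le1$, and now take
$\xi,\xi'$ from Lemma \ref{l:cq} with $\xi-\xi'=\varrho e$. For $s=d/(d+\varrho)$
we have
\[
v:=(1-s)\bar u+s\xi=(1-s)P_C\bar u+s\xi'\in C,\qquad \|v-\bar u\|\le cd .
\]
For $\beta\ge\bar\beta$, put $t=\bar\beta/\beta$, $s'=(1-t)s$ and
\[
u(\beta)=t\bar u+(1-t)v=(1-s')\bar u+s'\xi .
\]
As $\beta$ grows, $u(\beta)$ moves monotonically along $[\bar u,v]$, and
$\|u(\beta)-u\|\le cr$.

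(c) \emph{The error on the segment.} Let $m=f+\beta q$ with $f\in Fy$ and
$q\in Ty$. Monotonicity of $F$, \eqref{xi} and $s'\le d/\varrho$ give
\[
\ip{\bar f-f}{y-u(\beta)}
=(1-s')\ip{\bar f-f}{y-\bar u}+s'\ip{\bar f-f}{y-\xi}\le cd\,(1+\|y\|).
\]
For the penalty term we use the identity
\[
\ip{t\bar q-q}{y-u(\beta)}
=t\ip{\bar q-q}{y-\bar u}-(1-t)\ip q{y-v}+t(1-t)\ip{\bar q}{\bar u-v}.
\]
Monotonicity of $T$ and $0\in Tv$ give $\ip{\bar q-q}{y-\bar u}\le0$ and
$\ip q{y-v}\ge0$. Multiplying by $\beta$, we get
\[
\ip{\bar p-\beta q}{y-u(\beta)}\le(1-t)\ip{\bar p}{\bar u-v}\le cd .
\]
Finally, $\ip\nu{y-u(\beta)}\le c\|\nu\|(1+\|y\|)$. Adding these three estimates
and using \eqref{dnu} yields
\[
\ip{w-m}{y-u(\beta)}\le c\,\delta(r,\bar\beta)(1+\|y\|)
\qquad\forall\beta\ge\bar\beta,\ \forall(y,m)\in\Gr M_\beta .
\]

(d) \emph{Joining the segments.} By $(H_0)(ii)$, the sets
$I_k=\{n:\bar\beta_k\le\beta_n<\bar\beta_{k+1}\}$ are consecutive finite
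intervals, possibly empty, and they cover all large $n$. For $n\in I_k$, let
$u_n=u(\beta_n)$ be constructed from $(r_k,\bar\beta_k)$. For the other $n$, let
$u_n=u$. Then $u_n\to u$ and \eqref{track} holds. The length within $I_k$ is at
most $2cr_k$. The jump to the next nonempty interval $I_{k'}$ is at most
$c(r_k+r_{k'})$. Hence the total length is finite.
\end{proof}

We say that $T$ has an \emph{error bound of order} $\theta\in(0,1]$ at $u\in C$ if
\[
d_C(x)\le c\,|Tx|^\theta\qquad\text{for all $x$ in a neighbourhood of $u$.}
\]
This concerns only the size of the residual. It gives no positive lower bound on
$\ip q{x-u}$ for $q\in Tx$. For example, it holds with $\theta=1$ for every
bounded linear monotone operator with closed range, including skew ones.

\begin{lemma}\label{l:mod}
Let $(u,w)\in\Gr M$.
\begin{enumerate}
\item[(a)] There is a nonincreasing function $\omega_{u,w}:(0,\infty)\to(0,1]$,
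tending to $0$ at infinity and independent of the parameters, such that $(u,w)$
is tracked with errors $c\,\omega_{u,w}(\beta_n)$. If $\dim\Hc<\infty$, this
function can be chosen to depend on $T$ only.
\item[(b)] If $T$ has an error bound of order $\theta$ at $u$, then $(u,w)$ is
tracked with errors $c\,\beta_n^{-\theta}(\log\beta_n)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $p$ and $\delta$ from Lemma \ref{l:path}. Since $p\in N_C(u)$, we have
$\ip p{x-u}\le\|p\|d_C(x)$. Hence, for $r\le1$,
\begin{equation}\label{delta}
\delta(r,\bar\beta)\le\frac{1+\|p\|}r\,
\sup\{d_C(x):\|x-u\|\le r,\ |Tx|\le c_0/\bar\beta\}.
\end{equation}

(a) If $(v_i)$ is bounded and $|Tv_i|\to0$, its weak cluster points lie in $C$,
so $\limsup\ip p{v_i-u}\le0$. Together with $d_C(x)\le\|x-u\|$, this gives
$\limsup_{\bar\beta\to\infty}\delta(r,\bar\beta)\le r$. Take $r_k=2^{-k}$ and a
strictly increasing sequence $\bar\beta_k\to\infty$ with
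$\delta(r_k,\bar\beta_k)\le2r_k$. Define $\omega_{u,w}=2^{-k}$ on
$[\bar\beta_k,\bar\beta_{k+1})$ and $\omega_{u,w}=1$ on $(0,\bar\beta_1)$, and
apply Lemma \ref{l:path}.

If $\dim\Hc<\infty$, compactness lets us instead choose $\bar\beta_k$ so that
$d_C(x)\le4^{-k}$ whenever $\|x\|\le k$ and $|Tx|\le k/\bar\beta_k$. This choice
depends on $T$ only. By \eqref{delta}, it gives
$\delta(2^{-k},\bar\beta_k)\le(1+\|p\|)2^{-k}$ for large $k$.

(b) Take $r_k=k^{-2}$ and $\bar\beta_k=2^k$. For large $k$, \eqref{delta} gives
$\delta(r_k,\bar\beta_k)\le ck^22^{-k\theta}$. This is at most
$c\beta_n^{-\theta}(\log\beta_n)^2$ when $2^k\le\beta_n<2^{k+1}$.
\end{proof}

In particular, $(H_0)$ alone implies $(H_{path})(ii)$. We can now prove the main
theorem.

\begin{theorem}\label{t:main}
Assume $(H_0)$ and $S\ne\emptyset$. Let $(z_n)$ be the averages \eqref{avg} of
Algorithm 1, with arbitrary starting points.
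\begin{enumerate}
\item[(a)] Suppose that at each $u\in S$ the operator $T$ has an error bound of
some order $\theta$, possibly depending on $u$, for which
\begin{equation}\label{cond}
\sum_n\lambda_n\beta_n^{-\theta}(\log\beta_n)^2<\infty .
\end{equation}
Then $(z_n)$ converges weakly to a point of $S$.
\item[(b)] Let $\Hc$ be separable, and assume nothing further about $T$. There is
a positive nonincreasing function $\omega$, tending to $0$ at infinity and
depending only on the problem, such that $(z_n)$ converges weakly to a point of
$S$ whenever $\sum_n\lambda_n\omega(\beta_n)<\infty$. Admissible parameters
satisfying this condition and $(H_0)(ii)$ always exist. If $\dim\Hc<\infty$, then
$\omega$ depends on $T$ only.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{t:weak}, only $(H_{path})(iii)$ remains to be checked. In case (a)
it follows from Lemma \ref{l:mod}(b).

In case (b), let $(u^j)_{j\ge1}$ be dense in $S$ and put
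$\omega=\sum_j2^{-j}\omega_{u^j,0}$. This function is positive, nonincreasing and
tends to $0$. Since $\omega_{u^j,0}\le2^j\omega$, Lemma \ref{l:mod}(a) gives
$(H_{path})(iii)$. In finite dimension all the functions $\omega_{u^j,0}$ can be
taken equal to one that depends on $T$ only.

To construct parameters, choose an increasing sequence $b_k\to\infty$ with
$\omega(b_k)\le2^{-k}$, and integers $N_k\ge4(b_k/\mu+1/\eta)$. For
$k=1,2,\dots$ in turn, use $\beta_n=b_k$ and $\lambda_n=1/N_k$ for $N_k$
iterations. Then $L_n\le1/4$, $\sum_n\lambda_n=\infty$ and
$\sum_n\lambda_n\omega(\beta_n)\le1$.
\end{proof}

By \emph{power-law parameters} we mean
\begin{equation}\label{power}
\lambda_n=\lambda_0(n+1)^{-a},\qquad\beta_n=\beta_0(n+1)^b,\qquad 0<b\le a\le1,
\end{equation}
where $\lambda_0,\beta_0>0$, and $\lambda_0\beta_0<\mu/2$ if $a=b$. They are
admissible and satisfy $(H_0)(ii)$.

\begin{theorem}\label{t:mainstrong}
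Assume $(H_0)$.
\begin{enumerate}
\item[(a)] If $A$ is strongly monotone, the iterates $x_n$ of Algorithm 1
converge in norm to the unique solution of \eqref{P}.
\item[(b)] Let $S\ne\emptyset$, and let $T$ have an error bound of order $\theta$
at $P_S0$. If $\eps_n\to0$ and $\beta_n^{-\theta}(\log\beta_n)^2=o(\eps_n)$, the
iterates $x_n$ of Algorithm 2 converge in norm to $P_S0$. For every $\theta$,
this applies to all parameters \eqref{power} with $\eps_n=1/\log(n+2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $A$ is $\kappa$-strongly monotone, then $A-\kappa\Id$ also satisfies
$(H_0)$. Apply Lemma \ref{l:mod}(a) and Theorem \ref{t:strong}(A) to this
operator, as in Remark \ref{r:shift}.

(b) Combine Lemma \ref{l:mod} with Theorem \ref{t:strong}(B). For the last
assertion, note that $\sum_n(n+1)^{-a}/\log(n+2)=\infty$ when $a\le1$.
\end{proof}

\begin{remark}\
\begin{enumerate}
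\item In Theorem \ref{t:main}, $(H_0)(i)$ cannot be weakened to maximal
monotonicity of $A+N_C$. In $\R^2$ take $B(s,t)=(-t,s)$, $\widehat B=D=0$ and
$A=N_{\R\times\{0\}}$. Then $A+N_C=N_{\{0\}}$, $S=\{0\}$ and $d_C(x)=\|Bx\|$.
However, from $x_0=y_{-1}=(1,0)$ the iterates never move, whatever the
parameters.
\item Under $(H_0)$, Remark \ref{r:fitz} and Theorem \ref{t:weak} also give
convergence when the Fitzpatrick condition is imposed only at solutions, as it is
in \cite{BCCH}.
\end{enumerate}
\end{remark}

\section{Sharpness of the conditions on the parameters}\label{s:sharp}

Apart from its logarithmic factor, condition \eqref{cond} is necessary for
convergence on all problems with an error bound of order $\theta$.

\begin{theorem}\label{t:sharp}
Let $\theta\in(0,1]$, and let admissible parameters satisfy $(H_0)(ii)$ and
$\sum_n\lambda_n\beta_n^{-\theta}=\infty$. Take $\Hc=\R^2$, $A=\widehat B=0$,
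$D\equiv(0,-1)$ and any starting points. There is a monotone
$\mu^{-1}$-Lipschitz operator $B$, with an error bound of order $\theta$ at every
point of $S=C=[-1,1]\times\{0\}$, such that both $(1,0)$ and $(-1,0)$ are cluster
points of the averages of Algorithm 1.
\end{theorem}

\begin{proof}
After rescaling $B$ and $\beta_n$, we may assume $\mu=1$.

(a) \emph{A family of operators.} For $\chi=(\chi_j)_{j\ge1}$ with
$\chi_j\in\{-1,1\}$, define the convex functions
\[
\psi_\pm(t)=\sum_{j:\,\chi_j=\pm1}2^{-j\theta}\max\{t-2^{-j},0\},\qquad
G_\chi(s,t)=\max\{s+\psi_+(t),\,-s+\psi_-(t)\}.
\]
The operator $B_\chi=J_{\partial G_\chi}$ is monotone and $1$-Lipschitz. The
subgradients of $\psi_\pm$ at $t$ lie between $0$ and
$\sum_{2^{-j}\le t}2^{-j\theta}\le c|t|^\theta$. Therefore
\begin{equation}\label{sub}
\partial G_\chi(s,t)\subset[-1,1]\times[0,c|t|^\theta],\qquad
\zer B_\chi=\partial G_\chi(0,0)=[-1,1]\times\{0\}=C .
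\end{equation}
Since $y-B_\chi y\in\partial G_\chi(B_\chi y)$, we get
$d_C(y)\le\|B_\chi y\|+c\|B_\chi y\|^\theta$, which gives the error bound. Also
$S=C$, because $(0,1)\in N_C(u)$ for all $u\in C$.

(b) \emph{Continuity in $\chi$.} Suppose $\chi$ and $\chi'$ agree up to index
$J$. Then $|G_\chi(s,t)-G_{\chi'}(s,t)|\le c2^{-J\theta}|t|$. The points
$q=B_\chi y$ and $q'=B_{\chi'}y$ have norm at most $\|y\|$. Adding their
subgradient inequalities gives
\[
\|q-q'\|^2\le(G_\chi-G_{\chi'})(q')-(G_\chi-G_{\chi'})(q)\le c2^{-J\theta}\|y\| .
\]
By induction, each iterate, and hence each $z_n$, depends continuously on $\chi$
in the product topology.

(c) \emph{If $\chi_j=1$ for all large $j$, then $x_n\to(1,0)$.} Put
$t_n=1/\beta_n$. For large $n$ we have $\psi_-(t_n)=0$. The term with
$t_n/4<2^{-j}\le t_n/2$ shows that $\psi_+(t_n)\ge t_n^{1+\theta}/8$. With
$\psi_+'$ denoting the right derivative, set
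\[
q_n^*=(0,t_n),\qquad q_n^\circ=(-\tfrac12\psi_+(t_n),t_n),\qquad
\zeta_n^*=(1,\psi_+'(t_n)),\qquad u_n=q_n^*+\zeta_n^* .
\]
For large $n$, the first branch of $G_\chi$ is active at both $q_n^*$ and
$q_n^\circ$. Thus $\zeta_n^*$ is a subgradient at both points. In particular
$B_\chi u_n=q_n^*$, so $M_{\beta_n}u_n=0$. The points $u_n$ tend monotonically to
$(1,0)$ along a vertical line. Hence $((1,0),0)$ is tracked with zero errors, and
Lemma \ref{l:fejer} applies.

Let $q_n=B_\chi y_n$ and $\zeta_n=y_n-q_n\in\partial G_\chi(q_n)$, and write
$\zeta_{n,1}\le1$ for the first coordinate of $\zeta_n$. Then
$m_n=\beta_n(q_n-q_n^*)$. Monotonicity of $\partial G_\chi$ gives
$\ip{q_n-q_n^\circ}{\zeta_n-\zeta_n^*}\ge0$. Therefore, for large $n$,
\begin{align*}
\ip{m_n}{y_n-u_n}
&=\beta_n\big[\|q_n-q_n^*\|^2+\ip{q_n-q_n^*}{\zeta_n-\zeta_n^*}\big]\\
&\ge\beta_n\big[\|q_n-q_n^*\|^2+\tfrac12\psi_+(t_n)(1-\zeta_{n,1})\big]\\
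&\ge\tfrac1{16}\beta_n^{-\theta}\big[\|q_n-q_n^*\|^2+1-\zeta_{n,1}\big].
\end{align*}
By \eqref{sums} and $\sum_n\lambda_n\beta_n^{-\theta}=\infty$, the last bracket
tends to zero along a subsequence. Along it $q_n\to0$ and, by \eqref{sub},
$\zeta_n\to(1,0)$; thus $y_n\to(1,0)$ along it. Since $x_n-y_n\to0$ and
$\|x_n-(1,0)\|$ converges, the whole sequence $(x_n)$ tends to $(1,0)$.
Symmetrically, $x_n\to(-1,0)$ if $\chi_j=-1$ for all large $j$.

(d) \emph{Conclusion.} For each $N\ge1$ and each sign, the set
\[
\{\chi:\ \|z_n-(\pm1,0)\|<1/N\text{ for some }n\ge N\}
\]
is open by (b) and dense by (c). By Baire's theorem these sets have a common
point $\chi$. Take $B=B_\chi$.
\end{proof}

Theorems \ref{t:main}(a) and \ref{t:sharp} together give the exact range of
power-law parameters.

\begin{corollary}\label{c:power}
Fix $\theta\in(0,1]$ and parameters \eqref{power}. Consider all solvable
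instances of Problem 1 with $0\in\inte(\dom A-C)$ and with an error bound of
order $\theta$ at every solution. The averages of Algorithm 1 converge weakly to
a solution for all these instances and all starting points if and only if
\[
a+\theta b>1 .
\]
\end{corollary}

The parameters in Theorem \ref{t:main}(b) depend on the penalty operator. This
cannot be avoided by another method, or by adaptive parameters, as long as the
outputs depend continuously on that operator.

\begin{proposition}
Let $\Hc=\R^2$, $A=\widehat B=0$ and $D\equiv(0,-1)$. Let $\mathcal B$ be the set
of monotone $1$-Lipschitz operators with nonempty compact zero set, with the
topology of uniform convergence on bounded sets. For any continuous maps
$Z_n:\mathcal B\to\R^2$, there is $B\in\mathcal B$ such that $(Z_n(B))$ does not
converge to a solution of \eqref{P}.
\end{proposition}

\begin{proof}
The solutions are the points of $\zer B$ with largest second coordinate. The sets
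\[
Q_j=\{(s,t):|s|\le1,\ -1\le t\le4^{-j}(2+(-1)^js)\},\qquad j\ge0,
\]
are compact, convex and decreasing, and all contain $0$. For sequences $\chi$
with $\chi_0=1$ and $\chi_j\in\{0,1\}$, put
$B_\chi=\sum_{j\ge0}\chi_j2^{-j-1}(\Id-P_{Q_j})$. This is the gradient of
$\sum_j\chi_j2^{-j-2}d_{Q_j}^2$. Hence $B_\chi\in\mathcal B$ and
$\zer B_\chi=\bigcap_{\chi_j=1}Q_j$, and $B_\chi$ depends continuously on $\chi$.

If $\chi$ has a last nonzero index $j$, the unique solution has first coordinate
$(-1)^j$. Such $\chi$ are dense for each parity of $j$. Suppose that
$Z_n(B_\chi)$ converges to the solution for all of them. The Baire argument above
then gives $\chi$ for which the first coordinate of $Z_n(B_\chi)$ has both $1$
and $-1$ as cluster points.
\end{proof}

\section{Minimax problems}\label{s:minimax}

The minimax problems in \cite[Section 4]{T} have linear equality constraints. Our
results allow the constraint to be a second game.

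\medskip\noindent\textbf{Problem 2:} Let $\mathcal X\subset\R^{m_1}$ and
$\mathcal Y\subset\R^{m_2}$ be nonempty, compact and convex. Let
$f,h:\R^{m_1}\times\R^{m_2}\to\R$ be convex-concave with Lipschitz gradients. The
saddle points of $h$ on $\mathcal X\times\mathcal Y$ form a nonempty compact
convex set $C_1\times C_2$. Find a saddle point of
\[
\min_{x\in C_1}\max_{y\in C_2}f(x,y).
\]

This is Problem 1 with
\[
A=0,\qquad D=(\nabla_1f,-\nabla_2f),\qquad B=(\nabla_1h,-\nabla_2h),\qquad
\widehat B=N_{\mathcal X\times\mathcal Y}.
\]
A solution exists by the minimax theorem, and $(H_0)(i)$ holds automatically.
Each iteration uses one projection onto $\mathcal X\times\mathcal Y$ and one new
gradient of each of $f$ and $h$. The Fitzpatrick condition fails already for
$h(x,y)=xy$ on $[-1,1]^2$. There $C=\{0\}$, and the $n$th term of the series is
at least $\lambda_n\|p\|$.

\begin{corollary}
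Consider Problem 2 with parameters \eqref{power}.
\begin{enumerate}
\item[(a)] Let $\mathcal X,\mathcal Y$ be polytopes and let $h$ be quadratic, as
in a matrix game. If $a+b>1$, the averages of Algorithm 1 converge to a solution.
\item[(b)] Let $\mathcal X$, $\mathcal Y$ and $h$ be semialgebraic. If $a=1$, the
averages of Algorithm 1 converge to a solution. For all parameters \eqref{power},
the iterates of Algorithm 2 with $\eps_n=1/\log(n+2)$ converge to the solution of
least norm.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $\Gr T$ is a finite union of convex polyhedra. By Robinson's theorem
\cite{R}, $T^{-1}$ is then upper Lipschitz at $0$. This gives an error bound of
order $1$ at every point of $C$.

In case (b), fix $u\in C$. On the compact semialgebraic set
$\{(x,q)\in\Gr T:\|x-u\|\le1,\ \|q\|\le1\}$, the functions $d_C(x)$ and $\|q\|$
are continuous and semialgebraic, and the first vanishes wherever the second
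does. The \L{}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives
$d_C(x)\le c\|q\|^\theta$ there, for some $\theta\in(0,1]$. If $\|x-u\|\le1$ and
$\|q\|>1$, the bound is trivial. So $T$ has an error bound at $u$.

The assertions now follow from Theorems \ref{t:main}(a) and
\ref{t:mainstrong}(b).
\end{proof}

\end{document}
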